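\documentclass{article}
\usepackage{fullpage}
\usepackage[authoryear]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,booktabs}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\xo}{x_{\rm out}}
\newcommand{\be}{\mathbf{e}}

\title{Optimal Distributed Nonconvex Training: The Minimax Rate of\\ Computation and Communication Decoupled SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed training can hide the cost of communication by letting workers compute while their messages are in transit. Shen et al.\ (2019) proved a linear speedup for one such method, CoCoD-SGD, on $L$-smooth nonconvex problems with noise variance $\sigma^2$ and average gradient dissimilarity $\zeta^2$. We determine the best possible rate under the same assumptions, up to universal constants. For $N\ge2$ workers with batch size $M$, initial gap $\Delta$, and $T=kR$ steps divided into $R$ communication periods, the minimax squared gradient norm is the smaller of $L\Delta$ and
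\[
\frac{L\Delta}{T}+\sigma\sqrt{\frac{L\Delta}{NMT}}
+\min\left\{\frac{L\Delta}{R\log\big(e+\frac{L\Delta}{R\nu^2}\big)},\ N\zeta^2+\sigma\sqrt{\frac{L\Delta}{MT}}\right\},
\qquad \nu^2=\zeta^2+\frac{\sigma^2}{kM}.
\]
A simple extension of CoCoD-SGD attains this rate, and the lower bound holds for all randomized algorithms. The rate improves on the better of the mini-batch and single-worker guarantees by a factor of up to $\log N$. For identical data it shows that the better of these two is optimal, which was known only up to a factor $\log N$. The result extends to workers of different speeds.
\end{abstract}

\section{Introduction}

Training a large model on many devices requires the devices to exchange information, and one exchange can take as long as many gradient computations. Two common remedies are to communicate only once every $k$ steps and to keep computing during the exchange. CoCoD-SGD \citep{shen2019} combines them, and gives faster workers larger mini-batches.

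Consider $N$ workers with batch size $M$ that run for $T=kR$ steps. After the learning rate is tuned, the main theorem of \citet{shen2019} bounds the expected squared gradient norm by a constant times
\begin{equation}\label{eq:old}
\frac{L\Delta}{R}+\sigma\sqrt{\frac{L\Delta}{NMT}}+\Big(\frac{L\Delta\nu}{R}\Big)^{2/3},
\qquad \nu^2=\zeta^2+\frac{\sigma^2}{kM}.
\end{equation}
The last term is known to be avoidable, since mini-batch SGD and SCAFFOLD \citep{karimireddy2020} do not have it. The middle term is the statistical error. What remains to be understood is the term $L\Delta/R$, which credits a whole period of local work with the progress of one gradient step.

One can remove this term by using a single worker. However, the dissimilarity $\zeta^2$ is bounded only on average over the workers, so this costs $N\zeta^2$ as well as the linear speedup. To our knowledge, no guarantee better than these two options is known without further assumptions. The known lower bounds do not settle the matter. Their dependence on the dissimilarity is $\zeta^2/R$ \citep{patel2022}, far below $N\zeta^2$, and even for identical data they lose a factor $\log N$ \citep{tyurin2024}.

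We close both gaps. Our contributions are the following.
\begin{itemize}
\item We extend CoCoD-SGD so that the last term of \eqref{eq:old} disappears and $L\Delta/R$ is replaced by $L\Delta/T+L\Delta/(R\Lambda)$, where $\Lambda=\log(e+L\Delta/(R\nu^2))$. This improves on both options above by a factor that can be as large as $\log N$.
\item We prove that every randomized algorithm has error at least of order $\min\{L\Delta/(R\Lambda),N\zeta^2\}$. Hence the logarithm is exactly what local steps can gain below the accuracy $N\zeta^2$.
\item For identical data we prove a tight lower bound with no logarithmic loss, again for all randomized algorithms.
\item Together these results give the minimax rate for all values of $L,\Delta,\sigma,\zeta,k,R$ and all worker speeds, provided that no worker holds more than half of the total computing power.
\end{itemize}

\section{Related work}

Local SGD averages the models periodically \citep{stich2019,yu2019}. Its standard nonconvex rate has the form \eqref{eq:old} \citep{koloskova2020}. For convex problems, sharp or nearly sharp bounds for this particular method are given by \citet{glasgow2022} and \citet{patel2026}. Overlap of computation and communication appears in Pipe-SGD \citep{li2018} and CoCoD-SGD, and later in the work of \citet{wang2020}, \citet{zhou2026} and \citet{maziane2026}. Separate local and global learning rates recover the mini-batch rate \citep{karimireddy2020,fradin2025}, and delayed updates do not harm the statistical term \citep{stich2020}. The damping in our algorithm combines these two known ideas.

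Improvements of the term $L\Delta/R$ have relied on additional structure, such as weak convexity \citep{luo2025} or similarity of the local Hessians \citep{patel2022,tovmasyan2026}. Under the assumptions of \citet{shen2019} the corresponding constants may be of order $L$, and then those bounds again contain $L\Delta/R$.

The sequential nonconvex lower bounds are due to \citet{carmon2020} and \citet{arjevani2023}. If the dissimilarity is unrestricted, mini-batch SGD is optimal \citep{lu2021,tyurin2024}. For identical data, the better of the mini-batch and single-worker methods is optimal up to logarithmic factors. This was shown by \citet{woodworth2021} for convex problems, with acceleration, and by \citet{tyurin2024} for nonconvex problems and zero-respecting algorithms. The latter paper allows a different latency on each link, which we do not. For bounded dissimilarity, the closest result is the bound $\min\{\zeta^2,L\Delta\}/R$ of \citet{patel2022}, also for zero-respecting algorithms. Table~\ref{tab} gives a summary.

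Our lower bounds use several existing tools: the chain function of \citet{carmon2020}, the localization of noise at the front of the chain \citep{arjevani2023}, the division of odd and even links between workers \citep{arjevani2015}, and random embeddings \citep{woodworth2018,carmon2020}. We add two constructions. The first is a cone-shaped gate that cannot be passed by drawing lucky samples; it is related in spirit to the wall function of \citet{bubeck2019}. The second marks the iterates of each worker with a private error that doubles along the chain.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Result & Type & Cost of limited communication\\
\midrule
CoCoD-SGD \citep{shen2019} & upper & $L\Delta/R+(L\Delta\nu/R)^{2/3}$\\
Mini-batch SGD, SCAFFOLD & upper & $L\Delta/R$\\
Single-worker SGD & upper & $W:=N\zeta^2+\sigma\sqrt{L\Delta/(MT)}$\\
\citet{patel2022} & lower & $\min\{L\Delta/R,\ \zeta^2/R\}$\\
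\citet{tyurin2024}, $\zeta=0$ & lower & $\min\{L\Delta/R,\ W\}$ up to a factor $\log N$\\
This paper & both & $\min\{L\Delta/(R\Lambda),\ W\}$\\
\bottomrule
\end{tabular}
\caption{Bounds for equal workers. The terms $L\Delta/T+\sigma\sqrt{L\Delta/(NMT)}$, which remain even with communication after every step, are left out.}
\label{tab}
\end{table}

\section{Algorithm}

We first fix the setting and then add three controls to CoCoD-SGD: damping, resting periods and worker selection.

\subsection{Preliminary}
\subsubsection{Problem Definition}
There are $N\ge2$ workers. In one step, worker $i$ can compute $M_i$ stochastic gradients, and we order the workers so that $M_1\ge\dots\ge M_N\ge1$. Put $B_n=M_1+\dots+M_n$, $B=B_N$ and $p_i=M_i/B$. As in \citet{shen2019}, worker $i$ holds a finite dataset $\mathcal D_i$ of size proportional to $M_i$, and the problem is
\[
\min_{x\in\RR^d} f(x):=\sum_{i=1}^Np_if_i(x),\qquad f_i(x):=\frac1{|\mathcal D_i|}\sum_{\xi\in\mathcal D_i}f_i(x,\xi),
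\]
with continuously differentiable sample losses. All methods start from $0$. The steps $t=0,\dots,T-1$ form $R$ periods of length $k$.

\subsubsection{Notations}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean or operator norm, and $a_+=\max\{a,0\}$.
\item $C$ is a universal constant that may change from line to line. The symbols $\lesssim,\gtrsim,\asymp$ hide only universal constants.
\item A fraction with denominator $0$ is read as $+\infty$.
\end{itemize}

\subsection{CoCoD-SGD with Damping and Resting}

Algorithm~\ref{alg} has the following controls.
\begin{itemize}
\item \textbf{Damping.} The shared model moves with learning rate $\gamma$, while a worker applies its own unshared gradients with rate $\beta\gamma$. A small $\beta$ keeps the workers together when their gradients differ greatly.
\item \textbf{Resting periods.} Gradients are computed only in a set $\mathcal A$ of active periods. CoCoD-SGD carries the disagreement between workers from one period into the next. If only the even periods are active, the disagreement is reset, and the method becomes Local SGD at half speed. This lets us take $\gamma$ much larger than $1/(kL)$.
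\item \textbf{Worker selection.} Only the $n$ fastest workers take part, with weights $w_i=M_i/B_n$.
\end{itemize}

\begin{algorithm}[t]
\caption{CoCoD-SGD with damping and resting}
\label{alg}
\textbf{Input:} $\gamma>0$, $\beta\in[0,1]$, $n\le N$, active periods $\mathcal A\subseteq\{0,\dots,R-1\}$.

\textbf{Initialize:} shared model $a=0$ and gradient sums $U^i_r=0$ for $i\le n$, $r\ge-1$.
\begin{algorithmic}[1]
\FOR{$r=0,\dots,R-1$, on every worker $i\le n$}
\STATE Start an all-reduce of $\bar U=\sum_{j\le n}w_jU^j_{r-1}$ in the background.
\IF{$r\in\mathcal A$}
\FOR{$t=rk,\dots,rk+k-1$}
\STATE $x^i_t=a-\beta\gamma(U^i_{r-1}+U^i_r)$
\STATE $G^i_t=\frac1{M_i}\sum_{j=1}^{M_i}\nabla f_i(x^i_t,\xi^{i,j}_t)$, \quad $U^i_r\leftarrow U^i_r+G^i_t$
\ENDFOR
\ENDIF
\STATE When the all-reduce has finished, set $a\leftarrow a-\gamma\bar U$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Set $G^i_t=0$ at inactive steps, and let $\bar G_t=\sum_{i\le n}w_iG^i_t$ and $\hat x_t=-\gamma\sum_{\tau<t}\bar G_\tau$. The output $\xo$ is $\hat x_t$ for a uniformly random active step $t$. This step can be drawn in advance, and $\xo$ is then formed by one last all-reduce. With $\beta=1$, $n=N$ and all periods active, Algorithm~\ref{alg} is exactly CoCoD-SGD.

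\section{Theoretical Analysis}

We compare Algorithm~\ref{alg} with every method that has the same computing budget and communication period. The proofs are in the appendix.

\begin{definition}\label{def:alg}
At each step, worker $i$ chooses a query point and receives the gradients of $M_i$ freshly drawn sample losses at that point. Each such gradient is an \emph{answer}. An answer is \emph{visible} to a query if any worker received it in an earlier period, or the querying worker received it at an earlier step. In an \emph{admissible algorithm}, each query is a measurable function of a shared random seed and the visible answers, and $\xo$ is a measurable function of the seed and all answers. The \emph{minimax error} is
\[
\cE=\sup_d\ \inf_{\text{admissible algorithms}}\ \sup_{\text{problems on }\RR^d}\ \E\|\nabla f(\xo)\|^2,
\]
where the problems are those satisfying Assumption~\ref{ass} below.
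\end{definition}

\subsection{Main Results}

The assumptions are those of \citet{shen2019}, with the initial gap given a name.

\begin{assumption}\label{ass}
For constants $L,\Delta>0$ and $\sigma,\zeta\ge0$:
\begin{itemize}
\item[(1)] \textbf{Smoothness:} every $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.
\item[(2)] \textbf{Sampling:} all samples are independent, and those of worker $i$ are uniform on $\mathcal D_i$.
\item[(3)] \textbf{Noise and dissimilarity:} for all $x$ and $i$,
\[
\E_\xi\|\nabla f_i(x,\xi)-\nabla f_i(x)\|^2\le\sigma^2,\qquad\sum_{j=1}^Np_j\|\nabla f_j(x)-\nabla f(x)\|^2\le\zeta^2 .
\]
\end{itemize}
\end{assumption}

The quantity $\nu_n$ below measures the error of a gradient that one of the $n$ fastest workers averages over one period:
\begin{equation}\label{eq:nu}
\nu_n^2=\frac{B\zeta^2+n\sigma^2/k}{B_n},\qquad\nu=\min_{1\le n\le N}\nu_n,\qquad\Lambda=\log\Big(e+\frac{L\Delta}{R\nu^2}\Big).
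\end{equation}
For equal batch sizes $M$, the minimum is attained at $n=N$ and $\nu^2=\zeta^2+\sigma^2/(kM)$.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} satisfies the following bounds.
\begin{itemize}
\item[(a)] If $n=N$, all periods are active and $\gamma\le1/(4kL)$, then
\[
\E\|\nabla f(\xo)\|^2\le\frac{2\Delta}{\gamma T}+\big(1+(1-\beta)^2\big)\frac{\gamma L\sigma^2}{B}+24\beta^2\gamma^2k^2L^2\nu_N^2 .
\]
\item[(b)] If $\beta=1$, exactly the even periods are active and $\gamma\le1/L$, then for every $n$
\[
\E\|\nabla f(\xo)\|^2\le\frac{4\Delta}{\gamma T}+2\nu_n^2e^{4\gamma kL}.
\]
\item[(c)] If $\beta=1$, $n=1$, all periods are active and $\gamma\le1/L$, then
\[
\E\|\nabla f(\xo)\|^2\le\frac{2\Delta}{\gamma T}+\frac{\gamma L\sigma^2}{M_1}+\frac{\zeta^2}{p_1}.
\]
\end{itemize}
\end{theorem}

At $\beta=1$, part (a) recovers the theorem of \citet{shen2019} up to constants. That theorem is stated for $\gamma\le1/L$, but its proof divides by $1-16\gamma^2k^2L^2$ and so also needs $\gamma<1/(4kL)$. Part (c) is the usual SGD bound \citep{ghadimi2013} with a bias. The gain over known rates comes from part (b), used with $\gamma kL\asymp\Lambda$.

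\begin{corollary}\label{cor}
Under Assumption~\ref{ass}, a choice between the initial point and Algorithm~\ref{alg} with suitable inputs, depending only on the problem constants, gives $\E\|\nabla f(\xo)\|^2\lesssim\min\{L\Delta,\mathcal R\}$, where
\begin{equation}\label{eq:rate}
\mathcal R=\frac{L\Delta}{T}+\sigma\sqrt{\frac{L\Delta}{BT}}+\min\left\{\frac{L\Delta}{R\Lambda},\ \frac{\zeta^2}{p_1}+\sigma\sqrt{\frac{L\Delta}{M_1T}}\right\}.
\end{equation}
\end{corollary}

Our main theorem states that no admissible algorithm does better.

\begin{theorem}\label{thm:lower}
Suppose $p_1\le1/2$. For all $L,\Delta>0$, $\sigma,\zeta\ge0$ and integers $k,R\ge1$,
\begin{align}
\cE&\gtrsim\frac{L\Delta}{T}+\min\left\{L\Delta,\ \sigma\sqrt{\frac{L\Delta}{BT}}\right\}+\min\left\{\frac{L\Delta}{R},\ \sigma\sqrt{\frac{L\Delta}{M_1T}}\right\},\label{eq:lowhom}\\
\cE&\gtrsim\min\left\{\frac{L\Delta}{R\Lambda},\ \frac{\zeta^2}{p_1}\right\}.\label{eq:lowhet}
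\end{align}
Consequently $\cE\asymp\min\{L\Delta,\mathcal R\}$. The problems used for \eqref{eq:lowhom} have the same data distribution on all workers. In both bounds the gradient noise can be taken to have norm at most $\sigma$ for every sample.
\end{theorem}

\begin{remark}[gain over the known rates]
Take equal workers, $L=\Delta=M=1$, $k\ge\log N$ and $\zeta^2=\sigma^2/k=1/(NR)$. Every earlier upper bound in Table~\ref{tab} is then at least $1/R$, whereas $\cE\asymp1/(R\log N)$. For equal workers this is the largest possible gain. Indeed, with $X=L\Delta/(R\nu^2)$ we have $W\le(L\Delta/R)(N/X+X^{-1/2})$. Thus $W\lesssim L\Delta/(R\Lambda)$ if $X\ge N^2$, and $\Lambda\lesssim\log N$ otherwise. For $\zeta=0$, \eqref{eq:lowhom} shows that there is no gain.
\end{remark}

\begin{remark}[communication complexity]
Let $\sigma>0$ and $\varepsilon_*=\sigma\sqrt{L\Delta/(BT)}$. Linear speedup in the total computing power means an error of $O(\varepsilon_*)$. By Corollary~\ref{cor}, it holds whenever $R\ge\sqrt{L\Delta BT}/\sigma$, for any $\zeta$. Conversely, \eqref{eq:lowhom} gives $\cE\ge c\min\{L\Delta/R,\varepsilon_*/\sqrt{p_1}\}$ for a universal $c>0$. So if $\cE\le A\varepsilon_*$ and $p_1<(c/A)^2$, then $R\ge(c/A)\sqrt{L\Delta BT}/\sigma$. For many equal workers the communication complexity is therefore $\Theta(\sqrt{NT})$, even with identical data. The bound of \citet{shen2019} is $O((NT)^{3/4})$.
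\end{remark}

\begin{remark}[origin of the logarithm]
The dissimilarity assumption controls the workers only at a common point. Workers that start together separate at most exponentially fast, so they can take about $\Lambda$ full gradient steps before the separation matters. In the hard problem this separation is forced. Each worker acquires a private error that it cannot remove, and the error doubles at every link. Once it is large, the local loss of that worker hides the next link. Only a bounded number of workers are affected in this way at any one point, so the average dissimilarity stays small.
\end{remark}

\subsection{Time Speedup Analysis}

Suppose that a step takes time $\cT_{\rm comp}$ and that a message or all-reduce takes time $\cT_{\rm comm}=k\cT_{\rm comp}$. An answer computed in one period cannot reach another worker within that period. Hence Definition~\ref{def:alg} covers every way of overlapping or pipelining messages, however many are sent.

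Consider equal workers with identical data and a target $\E\|\nabla f(\xo)\|^2\le\varepsilon$, where $\varepsilon/(L\Delta)$ is below a small universal constant. Put $S=\sigma^2/(M\varepsilon)$. We solve \eqref{eq:lowhom} for $T$, rounding $T$ up to a multiple of $k$ if $T\ge k$ and treating the run as one period otherwise. The optimal running time is
\[
\cT_N\asymp\frac{L\Delta}{\varepsilon}\left[\Big(1+\frac SN\Big)\cT_{\rm comp}+\min\{\cT_{\rm comm},\,S\,\cT_{\rm comp}\}\right],
\]
and it is attained by part (a) or (c) of Theorem~\ref{thm:upper}. Relative to the time $\cT_1\asymp(L\Delta/\varepsilon)(1+S)\cT_{\rm comp}$ of SGD on one worker, the best time speedup is
\[
\frac{\cT_1}{\cT_N}\asymp\frac{1+S}{1+S/N+\min\{k,S\}} .
\]
For large $N$, this is of order $N$ exactly when $S\gtrsim N\cT_{\rm comm}/\cT_{\rm comp}$.

\section{Conclusion}

We have found the minimax rate of periodically communicating nonconvex optimization under the assumptions used for CoCoD-SGD, and an extension of that method attains it. The result is theoretical and we report no experiments. The tuning uses the problem constants, and the hard problems are high-dimensional. Their individual sample losses are not uniformly smooth, which Assumption~\ref{ass} permits. The exact rate for smooth sample losses, and the case $p_1>1/2$, are not settled here.

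\newpage
\appendix
\section*{Appendix: proofs}

\section{Upper bounds}

In this section, sums over $i$ run over $i\le n$. Let $\bar x_t=\sum_iw_ix^i_t$, $\bar g_t=\sum_iw_i\nabla f_i(x^i_t)$ and $\zeta_n^2=B\zeta^2/B_n$. Then $\sum_iw_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta_n^2$ and $\nu_n^2=\zeta_n^2+n\sigma^2/(kB_n)$.

For an active step $t$ in period $r$, let $t'=(r-1)_+k$ and let $I_t$ be the set of active steps in $[t',t)$. During this period $a=\hat x_{t'}$, so
\begin{equation}\label{eq:rep}
x^i_t=\hat x_{t'}-\beta\gamma\sum_{\tau\in I_t}G^i_\tau,\qquad\bar x_t-\hat x_t=(1-\beta)\gamma\sum_{\tau\in I_t}\bar G_\tau .
\end{equation}
We begin with the standard descent inequality.

\begin{lemma}\label{lem:descent}
If there are $T'$ active steps, then
\[
\E\|\nabla f(\xo)\|^2\le\frac{2\Delta}{\gamma T'}+\frac{\gamma L\sigma^2}{B_n}+\frac1{T'}\sum_{t\ \rm active}\Big(\E\|\nabla f(\hat x_t)-\bar g_t\|^2-(1-\gamma L)\E\|\bar g_t\|^2\Big).
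\]
\end{lemma}
\begin{proof}
Given the past, $\bar G_t$ has mean $\bar g_t$ and variance at most $\sum_iw_i^2\sigma^2/M_i=\sigma^2/B_n$. By smoothness,
\[
\E f(\hat x_{t+1})\le\E f(\hat x_t)-\gamma\E\langle\nabla f(\hat x_t),\bar g_t\rangle+\frac{\gamma^2L}{2}\Big(\E\|\bar g_t\|^2+\frac{\sigma^2}{B_n}\Big).
\]
Apply $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ and sum over the active steps. The sum telescopes because $\hat x_t$ does not move at the other steps.
\end{proof}

The next lemma controls the disagreement $V_t=(\E\sum_iw_i\|x^i_t-\bar x_t\|^2)^{1/2}$.

\begin{lemma}\label{lem:spread}
For every active step $t$,
\[
V_t\le\beta\gamma\Big(\sqrt{|I_t|\,n\sigma^2/B_n}+|I_t|\,\zeta_n+L\sum_{\tau\in I_t}V_\tau\Big).
\]
\end{lemma}
\begin{proof}
Give families of random vectors $(y^i)_i$ the norm $(\E\sum_iw_i\|y^i\|^2)^{1/2}$. Subtracting the weighted mean does not increase this norm, and it removes any term that does not depend on $i$. By \eqref{eq:rep}, $V_t$ is thus at most $\beta\gamma$ times the norm of $\sum_{\tau\in I_t}(G^i_\tau-\nabla f(\bar x_\tau))$. Split each summand as
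\[
\big(G^i_\tau-\nabla f_i(x^i_\tau)\big)+\big(\nabla f_i(\bar x_\tau)-\nabla f(\bar x_\tau)\big)+\big(\nabla f_i(x^i_\tau)-\nabla f_i(\bar x_\tau)\big).
\]
The first parts are martingale differences, each of squared norm at most $\sum_iw_i\sigma^2/M_i=n\sigma^2/B_n$. The second and third parts have norms at most $\zeta_n$ and $LV_\tau$. The triangle inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(a) Here $|I_t|\le2k$, and $\sqrt{2kN\sigma^2/B}+2k\zeta\le\sqrt6\,k\nu_N$ by Cauchy--Schwarz. Since $2\gamma kL\le1/2$, Lemma~\ref{lem:spread} and induction give $V_t\le2\sqrt6\,\beta\gamma k\nu_N$. As $w_i=p_i$, Jensen's inequality gives
\[
\E\|\nabla f(\hat x_t)-\bar g_t\|^2\le L^2\E\sum_ip_i\|x^i_t-\hat x_t\|^2=L^2V_t^2+L^2\E\|\bar x_t-\hat x_t\|^2 .
\]
In \eqref{eq:rep}, split $\bar G_\tau$ into $\bar g_\tau$ and a martingale difference. This yields
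\[
L^2\E\|\bar x_t-\hat x_t\|^2\le4(1-\beta)^2\gamma^2L^2k\Big(\sum_{\tau\in I_t}\E\|\bar g_\tau\|^2+\frac{\sigma^2}{B}\Big).
\]
Each $\tau$ lies in at most $2k$ of the sets $I_t$. The sum of the right side over $t$ is therefore at most $\frac12\sum_t\E\|\bar g_t\|^2+T(1-\beta)^2\gamma L\sigma^2/B$. Insert these bounds in Lemma~\ref{lem:descent} and use $1-\gamma L\ge1/2$.

(b) Since $\beta=1$, we have $\bar x_t=\hat x_t$ and
\begin{equation}\label{eq:bias}
\big(\E\|\nabla f(\hat x_t)-\bar g_t\|^2\big)^{1/2}\le\zeta_n+LV_t .
\end{equation}
Now $I_t$ consists only of the earlier steps of the current period. Lemma~\ref{lem:spread} gives $V_t\le\sqrt2\gamma k\nu_n+\gamma L\sum_{\tau\in I_t}V_\tau$, so by induction $V_t\le\sqrt2\gamma k\nu_n(1+\gamma L)^{|I_t|}$. Put $u=\gamma kL$. Since $e^{2u}-1\ge2ue^u$,
\[
\zeta_n+LV_t\le\nu_n(1+\sqrt2\,ue^u)\le\nu_ne^{2u}.
\]
Also $\gamma L\sigma^2/B_n\le u\nu_n^2\le e^{4u}\nu_n^2$ and $T'\ge T/2$. Lemma~\ref{lem:descent} gives the claim.

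(c) With one worker, $V_t=0$ and $\zeta_1^2=\zeta^2/p_1$. Use \eqref{eq:bias} in Lemma~\ref{lem:descent}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The initial point satisfies $\|\nabla f(0)\|^2\le2L\Delta$. Part (c) with $\gamma=\min\{1/L,\sqrt{\Delta M_1/(L\sigma^2T)}\}$ gives error $\lesssim L\Delta/T+\sigma\sqrt{L\Delta/(M_1T)}+\zeta^2/p_1$. It remains to attain the other branch of the minimum in \eqref{eq:rate}. Let $X=L\Delta/(R\nu^2)$.

If $X<1$, then $\Lambda\le2$. Use part (a) with $\gamma=\min\{1/(4kL),\sqrt{\Delta B/(L\sigma^2T)}\}$ and any $\beta\in[0,1]$ such that $\beta^2\nu_N^2\le L\Delta/R$. For every value of $X$, this choice has error at most $10L\Delta/R+4\sigma\sqrt{L\Delta/(BT)}$.

If $X\ge1$, use part (b) with $\nu_n=\nu$ and $\gamma=\min\{1/L,\Lambda/(8kL)\}$. For $\nu=0$ the error is at most $4L\Delta/T$. Otherwise it is at most
\[
\frac{4L\Delta}{T}+\frac{32L\Delta}{R\Lambda}+\frac{2L\Delta}{R}\cdot\frac{\sqrt{e+X}}{X}\lesssim\frac{L\Delta}{T}+\frac{L\Delta}{R\Lambda}.\qedhere
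\]
\end{proof}

\section{Lower bounds}

We first construct the noise (Lemma~\ref{lem:noise}) and reduce arbitrary algorithms to those that stay near the span of their answers (Lemma~\ref{lem:reduce}). We then give three hard problems (Lemmas~\ref{lem:cone}--\ref{lem:tag}). From now on, ``smooth'' means $C^\infty$, and $\be[v]$ is the unit vector of the coordinate named $v$.

\begin{lemma}\label{lem:noise}
Let $y\in\RR^m$ contain disjoint groups of coordinates $u_1,\dots,u_{H'}\in\RR^q$. Let $a_1,\dots,a_{H'}:\RR^m\to[0,\infty)$ be smooth with bounded gradients, and suppose $a_1\ge1$. There are a finite set $\Xi$, a label $\mu:\Xi\to\{1,\dots,q\}$ and smooth functions $Z(\cdot,\xi)$ with the following properties, for $\xi$ uniform on $\Xi$. The label $\mu(\xi)$ is uniform, $\E Z(\cdot,\xi)=0$ and $\|\nabla Z\|\le2$. For each $y$, with probability at least $1-2H'/q$,
\begin{equation}\label{eq:regular}
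\nabla Z(y,\xi)=\pm\be[u_{b,\mu(\xi)}]\quad\text{for some $b$ with $a_b(y)>0$ and $a_c(y)<1$ for all $c>b$.}
\end{equation}
\end{lemma}
\begin{proof}
Choose disjoint nondegenerate compact intervals $E_1,\dots,E_q\subset(0,1)$. Let $\Gamma_\tau:\RR\to[0,1]$ be smooth, equal to $0$ to the left of $E_\tau$ and to $1$ to its right. Let $W_\tau$ be a triangular wave of period $2$ whose corners are smoothed inside $E_\tau+\mathbb Z$. Thus $|W_\tau|\le1$, $|W'_\tau|\le1$, and $|W'_\tau|=1$ outside $E_\tau+\mathbb Z$. For $\xi=(\epsilon,\tau,\mu)\in\{\pm1\}\times\{1,\dots,q\}^2$, put
\[
Z(y,\xi)=\epsilon\delta\sum_b\Theta_b(y)\,W_\tau(u_{b,\mu}/\delta),\qquad\Theta_b=\Gamma_\tau(a_b)\prod_{c>b}\big(1-\Gamma_\tau(a_c)\big).
\]
The sign $\epsilon$ makes the mean zero. The weights $\Theta_b$ are nonnegative, sum to at most $1$ and have bounded gradients. Hence $\|\nabla Z\|\le2$ for small enough $\delta>0$.

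Fix $y$ and $\mu$. For all but at most $2H'$ values of $\tau$, no $a_b(y)$ lies in $E_\tau$ and no $u_{b,\mu}/\delta$ lies in $E_\tau+\mathbb Z$. For such $\tau$, let $b$ be the largest index with $\Gamma_\tau(a_b(y))=1$, which exists because $a_1\ge1$. Near $y$ we have $\Theta_b=1$ and all other weights vanish. This gives \eqref{eq:regular}.
\end{proof}

\begin{definition}\label{def:template}
Consider smooth functions $F_1,\dots,F_N$ on $\RR^m$, their mean $F=\sum_ip_iF_i$, a tolerance $\iota>0$, and sample losses $F_i(y,\xi)=F_i(y)+K\bar\sigma Z_i(y,\xi)$. Here $K$ is universal, and $Z_i$ comes from Lemma~\ref{lem:noise} with $H'\le H$ and $q=100H(BT)^2$.

A \emph{span run} is a choice of queries, samples and an output in the protocol of Definition~\ref{def:alg} such that:
\begin{itemize}
\item each query is within distance $\iota$ of the span of its visible answers, and the output is within distance $\iota$ of the span of all answers;
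\item every sample satisfies \eqref{eq:regular} at its query, and all $BT$ labels are distinct.
\end{itemize}
When $\bar\sigma=0$, the $Z_i$ and the second condition may be omitted. We call these data an \emph{$(H,\bar\sigma,\bar\zeta)$-template} if:
\begin{itemize}
\item[(T1)] $\|\nabla^2F_i\|\le C$, $F(0)-\inf F\le CH$ and $\sum_ip_i\|\nabla F_i-\nabla F\|^2\le C\bar\zeta^2$ everywhere;
\item[(T2)] $\|\nabla F_i(y)\|\le G$ and $\langle y,\nabla F(y)\rangle\ge-G$ for all $y$, with some finite $G$ that need not be universal;
\item[(T3)] the output $y$ of every span run has $\|\nabla F(y)\|\ge1/2$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:reduce}
If an $(H,\bar\sigma,\bar\zeta)$-template exists, then $\cE\gtrsim\min\{L\Delta/H,\ \sigma^2/\bar\sigma^2,\ \zeta^2/\bar\zeta^2\}$.
\end{lemma}
\begin{proof}
\emph{Embedding.} Put $D=10(G+1)$. Fix a smooth $\psi$ with $0\le\psi'\le1$, $\psi(a)=a$ for $a\le2$, and $\psi$ constant for $a\ge3$. On $\RR^d$ let $\rho(x)=D\psi(\|x\|/D)\,x/\|x\|$, with $\rho(0)=0$. This map is the identity for $\|x\|\le2D$ and satisfies $\|\rho\|\le3D$. Its Jacobian has norm at most $1$ and is $(C/D)$-Lipschitz. For $A\in\RR^{d\times m}$ define
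\[
\tilde f_i(x,\xi)=F_i(A^\top\rho(x),\xi)+\tfrac12(\|x\|-D)_+^2,
\]
and let $\mathcal D_i$ consist of $M_i$ copies of $\Xi$. Call $A$ \emph{good} if its $m$ singular values lie in $[1/2,2]$. For good $A$, (T1) and (T2) give a universal $C_1$ such that this problem has smoothness constant at most $C_1$, gap at most $C_1H$, dissimilarity at most $C_1^2\bar\zeta^2$, and noise of norm at most $C_1\bar\sigma$.

Let $A$ be good and $y=A^\top\rho(x)$. We claim that
\begin{equation}\label{eq:transfer}
\|\nabla F(y)\|\ge1/2\quad\Longrightarrow\quad\|\nabla\tilde f(x)\|^2\ge1/20 .
\end{equation}
If $\|x\|>2D$, then $\|\nabla\tilde f(x)\|\ge D-2G\ge1$. Otherwise $y=A^\top x$ and $\nabla\tilde f(x)=A\nabla F(y)+\lambda x$, where $\lambda\ge0$ and $\lambda=0$ unless $\|x\|\ge D$. By (T2),
\[
\|\nabla\tilde f(x)\|^2\ge\tfrac1{16}-2\lambda G+\lambda^2D^2\ge\tfrac1{16}-G^2/D^2\ge\tfrac1{20}.
\]

\emph{The span condition.} Let $A$ have independent $\mathcal N(0,1/d)$ entries, and run any admissible algorithm on $\tilde f$. The map $x\mapsto A^\top\rho(x)$ turns its run into a run on the template. Condition on the seed and all samples, which are independent of $A$.

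Fix one query, or the output. List its visible answers in order of time. For the $j$th of them, let $\tilde x_j$ be $\rho$ of its query point and let $g_j\in\RR^m$ be the corresponding template answer. Let $\tilde x_l$ be $\rho$ of the fixed point itself, placed last, so that $l\le BT+1$. An answer for $\tilde f$ is determined by its query point and $Ag_j$, and visibility is transitive. Hence $\tilde x_j$ is a function of $Ag_1,\dots,Ag_{j-1}$. Also, $g_j$ is a function of $A^\top\tilde x_j$.

Reveal $A^\top\tilde x_1,Ag_1,A^\top\tilde x_2,Ag_2,\dots$ in turn. Let $\Pi_j$ and $\Pi'_j$ be the orthogonal projections onto $\{\tilde x_1,\dots,\tilde x_{j-1}\}^\perp$ and $\{g_1,\dots,g_{j-1}\}^\perp$. Each product consists of linear functionals of $A$ that are determined by the earlier products. Orthogonal components of an isotropic Gaussian are independent. By induction, the component of $A$ orthogonal to all revealed functionals is conditionally still a centered isotropic Gaussian (the conditioning technique of, e.g., \citealp{bayati2011}). Just before $A^\top\tilde x_j$ is revealed, this component is $\Pi_jA\Pi'_j$.

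Let $e_j$ be the unit vector along $\Pi_j\tilde x_j$, or $0$ if that vector vanishes. It follows that $\E\|\Pi'_jA^\top e_j\|^2\le m/d$. Now $\tilde x_l=\sum_{j\le l}\langle\tilde x_l,e_j\rangle e_j$, and the ranges of the $\Pi'_j$ decrease. By Cauchy--Schwarz,
\[
\E\|\Pi'_lA^\top\tilde x_l\|^2\le9D^2\sum_{j\le l}\E\|\Pi'_jA^\top e_j\|^2\le\frac{9D^2(BT+1)m}{d}.
\]
The left side is the mean squared distance from the template point to the span of its visible answers. By Markov's inequality and a union bound over the $NT+1$ points, the first condition for a span run holds with probability tending to $1$ as $d\to\infty$, uniformly over algorithms.

\emph{Conclusion.} Remove the conditioning. Each sample is independent of its own template query, so the second condition fails with probability at most $2HBT/q+(BT)^2/q\le0.03$. By the law of large numbers, $A$ is good with probability tending to $1$. Hence for large $d$, every algorithm has a good $A$ on which it produces a span run with probability at least $1/2$. By (T3) and \eqref{eq:transfer}, $\E\|\nabla\tilde f(\xo)\|^2\ge1/40$ for this $A$.

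Finally, let $\eta^2=C_1^{-2}\min\{L\Delta/H,\sigma^2/\bar\sigma^2,\zeta^2/\bar\zeta^2\}$, which we may assume positive. Set $f_i(x,\xi)=(C_1\eta^2/L)\,\tilde f_i(Lx/(C_1\eta),\xi)$. This problem satisfies Assumption~\ref{ass}, with noise of norm at most $\sigma$, and its gradients are those of $\tilde f$ multiplied by $\eta$. Rescaling preserves admissibility, so $\cE\ge\eta^2/40$.
\end{proof}

The three templates share some building blocks. Fix a smooth nondecreasing $S_0$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $S_c(a)=S_0(a-c)$ and $\Psi=S_7$. Fix a smooth $\Phi:\RR\to[0,18]$ with $\Phi'\ge0$, $\Phi'=1$ on $[-8,8]$ and $\Phi'=0$ outside $(-9,9)$. Following \citet{carmon2020}, define a link and a chain by
\[
\ell(a,b)=\Psi(-a)\Phi(-b)-\Psi(a)\Phi(b),\qquad Q(s)=\sum_{j=1}^H\ell(s_{j-1},s_j),\quad s_0:=8 .
\]
The link and its first two derivatives are bounded, and $\ell(a,b)=0$ for $|a|\le7$. Each partial derivative of $\ell$ is nonpositive, and it vanishes when its own variable has absolute value at least $9$. If $j$ is the first index with $|s_j|<8$, then $\partial_b\ell(s_{j-1},s_j)=-1$. Therefore
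\begin{equation}\label{eq:chain}
|s_H|<8\quad\Longrightarrow\quad\|\nabla Q(s)\|\ge1 .
\end{equation}

For a vector $v$ of any length, define the cutoff $\kappa(v)=1-S_0\big(\sum_lS_4(|v_l|)^2\big)$, a variant of the smoothed indicator of \citet{arjevani2023}. It equals $1$ if all $|v_l|\le4$ and $0$ if some $|v_l|\ge5$. It does not depend on $v_l$ while $|v_l|\le4$.

Two observations keep all Hessian bounds independent of the dimension.
\begin{itemize}
\item[(H1)] Split the coordinates into consecutive groups. If the $j$th term of a sum involves only groups $j-1$ and $j$ and has Hessian norm at most $C$, then the sum has Hessian norm at most $2C$. Indeed, the even terms and the odd terms each form a block diagonal matrix.
\item[(H2)] Suppose the functions $z_l$ depend on disjoint groups of coordinates and have gradients and Hessians bounded by $C$. If $g$ has partial derivatives and Hessian bounded by $C$, then $g(z)$ has a universally bounded Hessian. Indeed, the Jacobian of $z$ has norm at most $C$, and $\sum_l\partial_lg\,\nabla^2z_l$ is block diagonal.
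\end{itemize}
In particular $\|\nabla^2Q\|\le C$. The function $S_0(\|\cdot\|^2)$ has gradient and Hessian bounded by $C$ in every dimension, so the same holds for $\kappa$.

The first template treats identical data. Its next link opens only when the current block lies in a cone, and no combination of a few noisy answers lies in that cone.

\begin{lemma}\label{lem:cone}
For every $\bar\sigma\ge0$ there is an $(H,\bar\sigma,0)$-template, with the same sample losses on all workers, such that
\[
H\le2+\min\big\{T,\ BT/\bar\sigma^2,\ R+M_1T/\bar\sigma^2\big\}.
\]
\end{lemma}
\begin{proof}
Let $H$ be the integer part of the right side. Use blocks $y_j=(s_j,u_j)\in\RR\times\RR^q$ for $1\le j\le H$. Put
\[
z_0=8,\qquad z_j=s_j+1-\sqrt{1+\|u_j\|^2},\qquad
F_i=F=\sum_{j=1}^H\Big(\int_{z_j}^0\Psi(-a)\,da-\Psi(z_{j-1})\Phi(z_j)\Big).
\]
We have $\|\nabla z_j\|\le\sqrt2$, $\|\nabla^2z_j\|\le1$ and $\nabla_{y_j}F=-d_j\nabla z_j$, where
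\[
d_j=\Psi(-z_j)+\Psi(z_{j-1})\Phi'(z_j)+\Psi'(z_j)\Phi(z_{j+1})\in[0,C].
\]
The last term is absent for $j=H$. Property (T1) follows from (H1), (H2), $F(0)\le0$ and $F\ge-18H$. For (T2), note that $\langle y_j,\nabla z_j\rangle=z_j-1+(1+\|u_j\|^2)^{-1/2}\le z_j$ and that $d_j=0$ when $z_j\ge9$. If $z_H<8$, then the first $j$ with $z_j<8$ has $d_j\ge1$, so $\|\nabla F\|\ge1$.

Choose $K$ with $\|\nabla_{y_j}F\|\le K/2$, take $\iota=1/2$, and apply Lemma~\ref{lem:noise} with $a_j=S_2(z_{j-1})+S_2(|z_j|)$. In a span run, call the index $b$ in \eqref{eq:regular} the \emph{level} of the answer. If $a_c<1$, then $z_{c-1}<3$ and $|z_c|<3$, so $d_c=0$. Thus an answer of level $b$ vanishes on all blocks after $b$. On block $b$ it equals $g\pm K\bar\sigma\,\be[u_{b,\mu}]$ with $\|g\|\le K/2$.

Consider a query $y$ whose visible answers have maximal level $j$, where $j=0$ if there are none. Let $y'$ be a point of their span with $\|y-y'\|\le\iota$. We make two claims.

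\emph{(i) The answers at $y$ have level at most $j+1$.} The blocks of $y'$ after $j$ vanish. So $|z_c(y)|<1$ for $c>j$, and $a_c(y)=0$ for $c\ge j+2$.

\emph{(ii) If $j\ge1$ and at most $\bar\sigma^2$ visible answers have level $j$, then the answers at $y$ have level at most $j$.} Write $y'$ as a combination of visible answers, and let $\lambda$ be the vector of coefficients of those of level $j$. Only these contribute to block $j$. Their parts $g$ contribute a vector of norm at most $K\bar\sigma\|\lambda\|/2$, by Cauchy--Schwarz. Their noise parts lie in $u_j$ and contribute norm exactly $K\bar\sigma\|\lambda\|$, because the labels are distinct. Hence $\|u'_j\|\ge K\bar\sigma\|\lambda\|/2\ge|s'_j|$ and $z_j(y')\le1$. It follows that $z_j(y)<2$ and $a_{j+1}(y)=0$.

Let $j^*$ be the maximal level in the whole run. By (i), $j^*\le T$. By (i) and (ii), each of the levels $1,\dots,j^*-1$ occurs more than $\bar\sigma^2$ times, so $j^*\le1+BT/\bar\sigma^2$.

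Suppose a period starts with maximal level $j$ and some worker reaches level $j+h$ during it. That worker must itself receive, within the period, more than $\bar\sigma^2$ answers of each level $j+1,\dots,j+h-1$. Therefore $h\le1+kM_1/\bar\sigma^2$, and $j^*\le R+M_1T/\bar\sigma^2$.

These three bounds give $j^*<H$. So the output has $|z_H|<1$, which proves (T3).
\end{proof}

The second template is needed when one worker has a constant share of the computing power. It divides the odd and even links between two groups, but only at the front of the chain. This keeps the dissimilarity independent of the length of the chain.

\begin{lemma}\label{lem:relay}
If $p_1\le1/2$, there is an $(R+1,0,1)$-template.
\end{lemma}
\begin{proof}
Let group $0$ be the shortest initial segment of workers whose total weight is at least $1/4$, and let group $1$ be the rest. Their weights $P_0,P_1$ lie in $[1/4,3/4]$. Take $H=R+1$ and $\iota=1/2$. Put $h_j(s)=\kappa(s_j,\dots,s_H)\,\ell(s_{j-1},s_j)$, and for $i$ in group $c$ let
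\[
F_i=Q-\sum_{j\equiv c}h_j+\frac{P_{1-c}}{P_c}\sum_{j\not\equiv c}h_j,
\]
with congruences modulo $2$. Then $F=Q$. The support of $h_j$ lies in $\{|s_{j-1}|\ge7,\ \max_{l\ge j}|s_l|\le5\}$, and these closed sets are disjoint. Each $h_j$ has gradient and Hessian bounded by $C$, so (T1) holds. The gradients are bounded and $\partial_jQ=0$ for $|s_j|\ge9$, so (T2) holds.

On the open set where $|s_l|<1$ for all $l\ge j$, every $F_i$ depends only on $s_1,\dots,s_j$. If $i$ is in the group $c\equiv j$, then $-h_j$ cancels the $j$th link on this set, and $F_i$ depends only on $s_1,\dots,s_{j-1}$.

Suppose all answers before some period are supported on the first $j-1$ coordinates. During that period, the answers of the group $c\equiv j$ stay in these coordinates. By the same fact for $j+1$, the answers of the other group stay in the first $j$ coordinates. After $R$ periods no answer involves $s_H$, and \eqref{eq:chain} gives (T3).
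\end{proof}

The third template produces both the logarithm and the factor $1/p_1$.

\begin{lemma}\label{lem:tag}
There is a universal $c_0>0$ with the following property. Let $J\ge1$ and $\theta_j=2^{j-J-2}$ for $1\le j\le J$. Suppose $\bar\sigma\ge0$ and $\alpha_1,\dots,\alpha_N\in[0,\theta_1]$ satisfy
\begin{equation}\label{eq:tagcond}
\alpha_i^2+\frac{\bar\sigma^2}{kM_i}\ge\theta_1^2\quad\text{for all }i,\qquad\bar\zeta^2:=p_1+\sum_ip_i\alpha_i^2\le c_0 .
\end{equation}
Then there is an $(R(J+1),\bar\sigma,\bar\zeta)$-template.
\end{lemma}
\begin{proof}
\emph{Step 1: construction.} Divide a chain $Q$ of length $H=R(J+1)$ into stages $b=1,\dots,R$. Stage $b$ has chain coordinates $s_{b,1},\dots,s_{b,J+1}$. We write $s_{b,0}=s_{b-1,J+1}$ and $s_{1,0}=8$. For each worker $i$, stage $b$ also has private coordinates $v^i_{b,1},\dots,v^i_{b,J}\in\RR$ and $u^i_b\in\RR^q$. Let $\pi_{i,b}$ be the Euclidean norm of all these private coordinates together.

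Put $\alpha_{i,1}=\alpha_i$ and $\alpha_{i,j}=\theta_j$ for $j\ge2$. Fix a smooth odd $\phi$ with $0\le\phi'\le1$, $\phi(a)=a$ for $|a|\le11$, and $\phi'(a)=0$ for $|a|\ge12$. We drop the indices $i,b$ when they are clear. For $1\le j\le J$ define
\[
z_j=s_j+\alpha_{i,j}\theta_j\,\phi(v_j/\theta_j),\qquad
\omega_j=\begin{cases}\|(v_1,u)\|,&j=1,\\ |v_j|,&j\ge2,\end{cases}\qquad
\chi_j=S_1(\omega_j/\theta_j).
\]
Set $z_0=s_0$ and $\chi_0=1$. Here $z_j$ is the worker's tilted version of $s_j$, and $\chi_j$ detects its private error. Since $\theta_j\le1/4$, we have $|z_j-s_j|\le3/4$. Define
\begin{align*}
h_{i,b}&=\sum_{j=1}^J\chi_{j-1}\big[\ell(z_{j-1},z_j)-\ell(s_{j-1},s_j)\big]-\chi_J\,\ell(s_J,s_{J+1}),\\
\kappa_{i,b}&=\kappa\big((z^i_{c,j})_{c>b,\,0\le j\le J}\big)\cdot\Big(1-S_1\Big(\sum_{i'\ne i}\pi_{i',b}^2\Big)\Big),\\
F_i&=Q(s)+\sum_{b=1}^R\kappa_{i,b}\,h_{i,b}.
\end{align*}
All these functions are smooth, because $S_1$ vanishes near $0$.

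\emph{Step 2: one stage is modified at a time.} If $h_{i,b}\ne0$, then $|s_{b,j}|>7$ or $|z^i_{b,j}|>7$ for some $0\le j\le J$. If $\kappa_{i,b}\ne0$, then $|z^i_{c,j}|<5$ for all $c>b$ and $0\le j\le J$. Hence, for every $i$, the support of $\kappa_{i,b}h_{i,b}$ lies in
\[
\Omega_b=\Big\{\max_{0\le j\le J}|s_{b,j}|\ge6.25\ \text{ and }\ |s_{c,j}|\le5.75\text{ for all }c>b,\ 0\le j\le J\Big\}.
\]
These closed sets are pairwise disjoint.

\emph{Step 3: properties (T1) and (T2).} The shift $z_j-s_j$ has value, gradient and Hessian bounded by $C\alpha_{i,j}\theta_j$, $\alpha_{i,j}$ and $C$. The numbers $\alpha_{i,j}$ are nondecreasing in $j$. So the $j$th bracket in $h_{i,b}$ obeys the same three bounds, up to constants. For $j\ge2$, the corresponding bounds for $\chi_{j-1}$ are $1$, $C/\theta_j$ and $C/\theta_j^2$.

By the product rule, every term of $h_{i,b}$ has Hessian bounded by $C$, and (H1) gives $\|\nabla^2h_{i,b}\|\le C$. The term $j=1$ has value and gradient at most $C\alpha_i$. A term with $2\le j\le J$ has value and gradient at most $C\theta_j$, and both vanish unless $\pi_{i,b}\ge\theta_j/2$. The last term has value and gradient at most $C$, and both vanish unless $\pi_{i,b}\ge1/4$. Summing the geometric series gives
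\begin{equation}\label{eq:hsmall}
|h_{i,b}|+\|\nabla h_{i,b}\|\le C\big(\alpha_i+\min\{1,\pi_{i,b}\}\big).
\end{equation}
By (H2) and the product rule, $\kappa_{i,b}$ has value, gradient and Hessian bounded by $C$. With Step 2, this shows that $F_i-Q$ has value, gradient and Hessian bounded by $C$. The first two parts of (T1) follow.

Outside $\bigcup_b\Omega_b$ we have $\nabla F_i=\nabla Q$. At a point of $\Omega_b$, let $\mathcal I$ be the set of workers $i$ with $\sum_{i'\ne i}\pi_{i',b}^2\le2$. For $i\notin\mathcal I$, both $\kappa_{i,b}$ and its gradient vanish. If $\mathcal I$ is nonempty, then $\sum_i\min\{1,\pi_{i,b}\}^2\le3$. So \eqref{eq:hsmall} gives
\[
\sum_ip_i\|\nabla F_i-\nabla F\|^2+\|\nabla F-\nabla Q\|^2=\sum_ip_i\|\nabla F_i-\nabla Q\|^2\le C\Big(\sum_ip_i\alpha_i^2+3p_1\Big)\le C\bar\zeta^2 .
\]
This completes (T1). We fix $c_0$ small enough that it also gives
\begin{equation}\label{eq:close}
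\|\nabla F-\nabla Q\|\le1/2\quad\text{everywhere}.
\end{equation}
The gradients $\nabla F_i$ are bounded, and each partial derivative vanishes when its own coordinate has absolute value at least $10$. This gives (T2).

\emph{Step 4: noise and the invariant.} Let $K$ be a universal bound on $|\partial F_i/\partial s_{b,1}|$, and take $\iota=\theta_1/2$. Obtain $Z_i$ from Lemma~\ref{lem:noise} with the groups $u^i_1,\dots,u^i_R$ and $a_b=S_1(|s_{b,0}|)+S_1(|s_{b,1}|)$. We claim that, in a span run, every answer of worker $i$ in the $b$th period is a vector supported on the stages before $b$ plus
\begin{equation}\label{eq:invariant}
\sum_{j=1}^Jg_j\big(\be[s_{b,j}]+\alpha_{i,j}\be[v^i_{b,j}]\big)+\epsilon K\bar\sigma\,\be[u^i_{b,\mu}].
\end{equation}
Here $\mu$ is the label of the sample, $|g_1|\le K$, $\epsilon\in\{0,\pm1\}$, and $\epsilon\ne0$ whenever $g_1\ne0$.

The claim implies that no answer involves $s_{R,J+1}$. Then (T3) follows from \eqref{eq:chain} and \eqref{eq:close}. We prove the claim by induction over the steps. Let $y$ be a query of worker $i$ in the $b$th period, and let $y'$ be a point in the span of its visible answers with $\|y-y'\|\le\iota$.

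\emph{Step 5: the private error cannot be removed.} Answers from earlier periods vanish on stage $b$ and all later stages. By the induction hypothesis, $y'$ therefore vanishes on the stages after $b$, on $s_{b,J+1}$, and on the private coordinates of the other workers in stage $b$. Moreover $v'_j=\alpha_{i,j}s'_j$ for $1\le j\le J$.

Write $y'$ as a combination of visible answers. Let $\lambda$ be the vector of coefficients of the answers from the current period that have $\epsilon\ne0$. There are at most $kM_i$ such answers, and only they contribute to $s'_1$. Hence $|s'_1|\le K\sqrt{kM_i}\,\|\lambda\|$. Since the labels are distinct, $\|u'\|=K\bar\sigma\|\lambda\|$. Thus $\omega_1(y')^2\ge(\alpha_i^2+\bar\sigma^2/(kM_i))\,|s'_1|^2$. With \eqref{eq:tagcond}, we obtain
\begin{equation}\label{eq:tagged}
\omega_j(y')\ge\theta_j|s'_j|\qquad(1\le j\le J).
\end{equation}

\emph{Step 6: the local form of $F_i$.} Let $U$ be the open ball of radius $\theta_1$ around $y'$, which contains $y$. On $U$ we have $\kappa_{i,b}=1$, and all links and modifications of later stages vanish.

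Consider a point of $U$ and an index $1\le j\le J$. If $|s_j|<6$, then $\ell(s_j,\cdot)=\ell(z_j,\cdot)=0$. If $|s_j|\ge6$, then $|s'_j|\ge5$. In that case \eqref{eq:tagged} gives $\omega_j\ge5\theta_j-\theta_1\ge2\theta_j$, so $\chi_j=1$. In both cases we may replace $\chi_j$ by $1$ without changing $h_{i,b}$. The original links of stage $b$ then cancel, and on $U$
\[
F_i=\sum_{c<b}\Big(\sum_{j=1}^{J+1}\ell(s_{c,j-1},s_{c,j})+\kappa_{i,c}h_{i,c}\Big)+\sum_{j=1}^J\ell(z^i_{b,j-1},z^i_{b,j}).
\]
The arguments $z^i_{c',j}$ of $\kappa_{i,c}$ with $c'>b$, which include $s_{b,J+1}$, have absolute value at most $1$ on $U$. So $\kappa_{i,c}$ does not depend on them. Hence, on $U$, $F_i$ is a function only of the stages before $b$ and of $z^i_{b,1},\dots,z^i_{b,J}$.

Let $g_j$ be the partial derivative of this function with respect to $z_j=z^i_{b,j}$ at $y$. Then $g_j=\partial F_i/\partial s_{b,j}$, so $|g_1|\le K$. If $g_j\ne0$, then $|z_j|\le9$. This gives $|s'_j|\le10$ and $|v_j|\le10\theta_j+\theta_1\le11\theta_j$. Therefore $\phi'(v_j/\theta_j)=1$ and $\nabla z_j=\be[s_{b,j}]+\alpha_{i,j}\be[v^i_{b,j}]$, as \eqref{eq:invariant} requires.

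It remains to locate the noise. We have $a_c(y)=0$ for $c>b$, so by \eqref{eq:regular} the noise lies in $u^i_c$ for some $c\le b$. If $g_1\ne0$, then $|s_{b,0}|>7$ or $|z^i_{b,1}|>4$. Either way $a_b(y)\ge1$, and the noise lies in $u^i_b$. This proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We apply Lemma~\ref{lem:reduce} to each template.

\emph{Proof of \eqref{eq:lowhom}.} Lemma~\ref{lem:cone} with $\bar\sigma=0$ has $H\le T+2$, so $\cE\gtrsim L\Delta/T$. The other two terms vanish if $\sigma=0$. Let $\sigma>0$ and take $\bar\sigma^2=\sigma^2/\varepsilon$ for two values of $\varepsilon$.
\begin{itemize}
\item For $\varepsilon=\sigma\sqrt{L\Delta/(BT)}$ we have $H\le2+L\Delta/\varepsilon$, so $\cE\gtrsim\min\{L\Delta,\varepsilon\}$.
\item For $\varepsilon=\sigma\sqrt{L\Delta/(M_1T)}$ we have $H\le2+R+L\Delta/\varepsilon$, so $\cE\gtrsim\min\{L\Delta/R,\varepsilon\}$.
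\end{itemize}

\emph{Proof of \eqref{eq:lowhet}.} We may assume $\zeta>0$, and then $\nu>0$. If $p_1>c_0/2$, Lemma~\ref{lem:relay} gives $\cE\gtrsim\min\{L\Delta/R,\zeta^2\}$. This implies \eqref{eq:lowhet} because $\Lambda\ge1$.

Suppose now that $p_1\le c_0/2$. Let $J=\lceil\Lambda\rceil+J_0$, where $J_0\ge0$ is a universal integer with $4^{-J_0}\le c_0/2$. Then $\theta_1^2=4^{-J-1}\le\min\{e^{-\Lambda},c_0/2\}$. Choose
\[
\bar\sigma=\frac{\theta_1\sigma}{\nu},\qquad\alpha_i^2=\frac{\theta_1^2}{\nu^2}\Big(\nu^2-\frac{\sigma^2}{kM_i}\Big)_+ .
\]
Then $\alpha_i\le\theta_1$ and both conditions in \eqref{eq:tagcond} hold. The workers with $\alpha_i>0$ form an initial segment $\{1,\dots,n\}$. If it is nonempty, then $\nu\le\nu_n$ and \eqref{eq:nu} give
\[
\sum_ip_i\alpha_i^2=\frac{\theta_1^2}{\nu^2}\cdot\frac{B_n\nu^2-n\sigma^2/k}{B}\le\frac{\theta_1^2\zeta^2}{\nu^2}.
\]
The final bound is trivial if the segment is empty. Lemmas~\ref{lem:tag} and~\ref{lem:reduce} now yield
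\[
\cE\gtrsim\min\Big\{\frac{L\Delta}{R(J+1)},\ \frac{\nu^2}{\theta_1^2},\ \frac{\zeta^2}{p_1}\Big\}.
\]
Since $J+1\lesssim\Lambda$ and $\nu^2/\theta_1^2\ge\nu^2e^\Lambda\ge L\Delta/R$, this is \eqref{eq:lowhet}.

Finally, add \eqref{eq:lowhom} and \eqref{eq:lowhet}. Using $\Lambda\ge1$ and $\min\{a,b+c\}\le\min\{a,b\}+\min\{a,c\}$ for $a,b,c\ge0$, we get $\cE\gtrsim\min\{L\Delta,\mathcal R\}$. Algorithm~\ref{alg} is admissible, so Corollary~\ref{cor} gives the reverse inequality.
\end{proof}

\end{document}
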